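# Stochastic Integer Programming over Many Stages: A Threshold for the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximations of multistage mixed-integer linear stochastic programs with stagewise independent data, bounded decisions and costs, and relatively complete recourse. Let $s$ be the number of continuous state variables and $\gamma$ the discount factor. If the horizon is finite, or if $\gamma^2s<1$, the optimal value obeys a $\sqrt n$ limit theorem for every distribution of the data, and asymptotic confidence intervals follow. Neither continuity of the value functions nor uniqueness of solutions is assumed. If $\gamma^2s>1$, the limit theorem fails for some programs with time-dependent data. The supremum of the rate exponents that any estimator can guarantee is then $\log(1/\gamma)/\log s<1/2$, and the sample average approximation attains every smaller exponent. For stationary data, the limit theorem can fail when $\gamma^2(s-2)>1$.

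*Key words:* multistage stochastic programming; mixed-integer optimization; sample average approximation; Donsker class; delta method; minimax rate

*MSC subject classification:* Primary: 90C15; secondary: 90C11, 90C39, 60F17, 62C20

## 1. Introduction.

When the distribution in a stochastic program is known only through $n$ observations, it is usually replaced by the empirical distribution. One then wants to know how far the optimal value of this sample average approximation (SAA) lies from the true one. For two-stage programs with Lipschitz integrands, the error multiplied by $\sqrt n$ converges in distribution (Shapiro [20]).

Integer recourse makes the integrands discontinuous. For two stages, rates and uniform laws of large numbers are given in Schultz [19] and Pflug et al. [14]. Eichhorn and Römisch [7] showed that the integrands form a Donsker class, and obtained a limit theorem and confidence intervals for the optimal value. Nonasymptotic bounds appear in Krätschmer [11] and, for Lipschitz objectives over integer sets, in Cheng et al. [5].

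For more stages, the limit theorems known to us rest on continuity. Shapiro and Cheng [21] treat stationary discounted problems and find that the required sample size is insensitive to the discount factor. Milz and Shapiro [12] treat finite horizons with Lipschitz data under a stochastic equicontinuity hypothesis. They remark that the results of [7] do not appear to extend to several stages. Indeed, from three stages on, the integrands contain an expectation inside a minimum, and they lose the piecewise polyhedral structure on which [7] relies.

This paper determines how far the limit theory extends. We assume stagewise independent data, bounded decisions and costs, and relatively complete recourse. The distribution is otherwise arbitrary, and all matrices may be random. Apart from the boundary case $\gamma^2s=1$, the answer depends only on the discount factor $\gamma$ and the number $s$ of continuous variables passed from one stage to the next.

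* If the horizon is finite or $\gamma^2s<1$, the limit theorem holds for every distribution (Theorem 4.1). This includes every discount factor when $s=1$.
* If $\gamma^2s>1$, put $\beta_0=\log(1/\gamma)/\log s<1/2$. The SAA error is $O(n^{-\beta})$ for every $\beta<\beta_0$ (Corollary 3.1). For every $\beta>\beta_0$, there is a family of programs of fixed size with time-dependent data on which no estimator achieves this rate uniformly. The limit theorem also fails at a single fixed distribution (Theorem 6.1).
* The negative results hold for stationary data with $s-2$ in place of $s$.

Thus, with integer variables, the discount factor governs the exponent of the rate. For $\gamma=0.95$ and four continuous states, there is a stationary program whose SAA error exceeds $n^{-0.075}$ with probability tending to one.

The positive results come from alternating two operations. Sampling replaces an expectation by a short average, as in Maurey's empirical method (Pisier [16]). Minimization then raises the number of hyperplanes describing this average to the power $s$. We pass from hyperplanes to covering numbers by counting sign patterns, as in Balcan et al. [2], and by an argument of Dudley [6]. The dependence between stages is removed by a leave-out argument related to that of Agarwal et al. [1].

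The negative results let the decision maker prove a congruence with a doubly exponential modulus. That linear formulas can define such numbers goes back to Fischer and Rabin [8]. Splitting a claim and merging the parts at random is the idea of the proofs of exponentiation of Pietrzak [15] and Block et al. [4]. Our treatment of errors of small order is related to Hoffmann et al. [9].

The model is described in §2. In §3 we bound the entropy of the integrands, and in §4 we prove the limit theorem for optimal values. Confidence intervals follow in §5. The examples in §6 show that the threshold is sharp.

## 2. Framework.

Fix $\gamma\in(0,1)$ and $s\ge1$, and put $B=1/(1-\gamma)$. A *state* is a point $x=(x^c,x^d)$ of $\mathbb X=[0,1]^s\times\{0,1\}^r$. A *decision* $u=(y,z)$ consists of the next state $y\in\mathbb X$ and auxiliary variables $z\in[0,1]^{m_1}\times\{0,1\}^{m_2}$. The data of a stage are $\xi=(c,W,A,d)$, and the feasible decisions are
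$$F(x,\xi)=\{u:\ Wu+Ax\ge d\},$$
with $m_3$ inequalities. We call $(s,r,m_1,m_2,m_3)$ the *format*. For $t=0,1,\dots$, let $X_t\subset\mathbb X$ be compact and let $\Xi_t$ be a closed set of data. We assume

(i) bounded costs: $\|c\|_1\le1$ on $\Xi_t$;

(ii) relatively complete recourse: for $x\in X_t$ and $\xi\in\Xi_t$, the set $F(x,\xi)$ is nonempty and all its elements satisfy $y\in X_{t+1}$.

Let $x_0\in X_0$, and let $P=(P_t)_{t\ge0}$ consist of Borel probability measures on the sets $\Xi_t$. For independent $\xi_t\sim P_t$, we consider
$$v(P)=\min\Big\{\mathbb E\sum_{t\ge0}\gamma^tc_t'u_t:\ u_t=(x_{t+1},z_t)\in F(x_t,\xi_t),\ u_t\text{ a function of }\xi_0,\dots,\xi_t\Big\}.\tag{1}$$
By dynamic programming (Bertsekas and Shreve [3]), $v(P)=V_0(x_0)$, where
$$Q_t(x,\xi)=\min_{u\in F(x,\xi)}\{c'u+\gamma V_{t+1}(y)\},\qquad V_t(x)=P_tQ_t(x,\cdot).\tag{2}$$
Here $Pf=\int f\,dP$. We write $Q_t^P,V_t^P$ when the distribution has to be shown, and $S_t(x,\xi)$ for the set of minimizers in (2).

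Let $Q_t^{[h]},V_t^{[h]}$ be the functions obtained by $h$ steps of (2) starting from zero. They are bounded by $B$ and lie within $\gamma^hB$ of $Q_t,V_t$. By compactness and Fatou's lemma, all these functions are lower semicontinuous, jointly in their arguments.

The sample consists of i.i.d. sequences $\xi^j=(\xi^j_t)_{t\ge0}$, $j=1,\dots,n$, with $\xi_t^j\sim P_t$. The dependence on $t$ within a sequence is arbitrary. This covers independent samples for the stages. It also covers *stationary* programs, in which $P_t$ does not depend on $t$ and one sample serves all stages. With $P_{n,t}=n^{-1}\sum_j\delta_{\xi_t^j}$ and $P_n=(P_{n,t})_{t\ge0}$, the SAA value is $v(P_n)$.

We write $\|\cdot\|$ for the supremum over the state. The identity $V_t^{P'}-V_t^P=P_t'(Q_t^{P'}-Q_t^P)+(P_t'-P_t)Q_t^P$ gives
$$\|V_t^{P'}-V_t^P\|\le\sum_{l\ge0}\gamma^l\,\|(P'_{t+l}-P_{t+l})Q^P_{t+l}\|.\tag{3}$$
The empirical value functions are lower semicontinuous jointly in the state and the sample. The suprema below are therefore suprema of Borel functions over Borel sets, and so are universally measurable. Weak convergence $\rightsquigarrow$ is meant as in van der Vaart and Wellner [22].

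**Remark 2.1.** Bounded general integer variables are covered by binary expansion. An undiscounted program with finitely many stages and bounded costs is covered for *any* choice of $\gamma$: multiply the costs of stage $t$ by $\gamma^{-t}$, rescale, and append stages without costs. All results for $\gamma^2s<1$ therefore hold for every finite horizon and every $s$.

## 3. Entropy of the integrands and limit theorem for the objectives.

A function on $\mathbb X$ is called *$N$-step*, for $N\ge1$, if its value depends only on $x^d$ and on the signs $(-,0,+)$ of at most $N$ affine functions of $x^c$. A sum of $k$ such functions is $kN$-step. By induction on $N$ and $s$, $N$ affine functions on $\mathbb R^s$ have at most $(2N+1)^s$ sign vectors. Hence,
$$k\text{ functions that are }N\text{-step jointly take at most }2^r(3kN)^s\text{ vectors of values}.\tag{4}$$
"Within $\delta$" refers to uniform distance on the relevant set of states. Constants $C$ may change from line to line. They depend only on the format, on $\gamma$, and on the exponents named in the statement.

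**Lemma 3.1.** *Let $g$ be $N$-step, $\xi\in\Xi_t$ and $0<\delta\le1$. Then $x\mapsto\min_{u\in F(x,\xi)}\{c'u+g(y)\}$ is within $\delta$ of a $(CN^s/\delta)$-step function on $X_t$.*

*Proof.* We first recall a fact about affine functions $\lambda_i(x,y)=a_i'y+b_i(x)$ with $y\in\mathbb R^s$. A *circuit* is a minimal index set $I$ for which the vectors $a_i$, $i\in I$, are linearly dependent. It has at most $s+1$ elements. Its dependence $\sum_{i\in I}\mu_ia_i=0$ is unique up to scaling and defines an affine function $b_I=\sum_{i\in I}\mu_ib_i$. The set of sign vectors attained by $(\lambda_i(x,\cdot))_i$ depends on $x$ only through the signs of the numbers $b_I(x)$.

To see this, apply Motzkin's transposition theorem. A sign vector $(\epsilon_i)$ is not attained if and only if some dependence $\mu$ with all $\mu_i\epsilon_i\ge0$ satisfies either $\sum\mu_ib_i(x)<0$, or $\sum\mu_ib_i(x)=0$ with some $\mu_i\epsilon_i>0$. Every dependence is a sum of circuit dependences that conform to it in sign (Rockafellar [18]). One of the summands is then such a certificate as well.

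Now round $c'u$ up to a multiple $j\delta$. This changes the minimum by at most $\delta$ and involves at most $5/\delta$ values of $j$. Fix $j$ and the binary parts of $x,y,z$, and eliminate the continuous part of $z$ from the system $u\in F(x,\xi)$, $c'u\le j\delta$. Fourier–Motzkin elimination leaves at most $L$ linear inequalities in $(x^c,y^c)$, where $L$ depends only on the format.

The rounded minimum is determined by $x^d$ and by which sign vectors of the $N$ functions defining $g$ are compatible with each of these systems. Apply the fact above to the $L+N$ affine functions. A circuit consisting only of functions defining $g$ has constant $b_I$. Every other circuit contains at most $s$ of them, so there are at most $2^L(N+1)^s$ such circuits. Collecting their functions $b_I$ over all $j$ and all binary parts proves the lemma. □

**Lemma 3.2.** *Let $f$ be a Borel function on $X_t\times\Xi_t$ with $|f|\le B$, and let $0<\delta\le1$. Suppose each $f(\cdot,\xi)$ is within $\delta$ of an $N$-step function. Then $x\mapsto P_tf(x,\cdot)$ is within $4\delta$ of a $kN$-step function, with $k\le C\delta^{-4}\log(eN)$.*

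*Proof.* We may take the approximating functions to be bounded by $B$. Draw $k$ independent points from $P_t$ and symmetrize. Given these points, replace $f$ by its approximations, and apply the maximal inequality for finitely many Rademacher sums together with (4). This gives
$$\mathbb E\|(P_{k,t}-P_t)f\|\le2\delta+2B\sqrt{2k^{-1}\log\big(2^{r+1}(3kN)^s\big)}.$$
Since $\log k\le2\sqrt k$, the last term is at most $\delta$ for $k=\lceil C\delta^{-4}\log(eN)\rceil$ with $C$ large. So some sample has error at most $3\delta$. The average of its $k$ approximating functions is the required step function. □

Let $\mathscr F_t^P=\{Q_t^P(x,\cdot):x\in X_t\}$, and let $N(\delta,\mathscr F,L_2(\nu))$ denote covering numbers.

**Theorem 3.1.** *Let $p>\log s/\log(1/\gamma)$. For all $P$, all $t$, and all finitely supported probability measures $\nu$ on $\Xi_t$,*
$$\log N(\delta,\mathscr F_t^P,L_2(\nu))\le C\delta^{-p},\qquad 0<\delta\le2B.\tag{5}$$

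*Proof.* It suffices to treat $\delta\le1$. The proof has two parts.

(a) We first approximate $Q_t(\cdot,\xi)$ by step functions. Let $L_h(\delta)$ be the least number such that every $Q_t^{[h]}(\cdot,\xi)$ is within $\delta$ of an $N$-step function with $\log(eN)\le L_h(\delta)$. Then $L_0=1$. Lemma 3.2 with $\delta/8$, followed by Lemma 3.1 with $\delta/2$, gives
$$L_h(\delta)\le sL_{h-1}(\delta/8)+C\log L_{h-1}(\delta/8)+C\log(e/\delta).$$
Choose $\lambda>s$ with $\log\lambda/\log(1/\gamma)<p$. Since $C\log L\le(\lambda-s)L+C'$ for $L\ge1$, we obtain
$$L_h(\delta)\le\lambda L_{h-1}(\delta/8)+C\log(e/\delta).$$
Iterating yields $L_h(\delta)\le C\lambda^hh\,(h+\log(e/\delta))$ for $h\ge1$. Take the least $h$ with $\gamma^hB\le\delta/2$, and use this bound at $\delta/2$. It follows that every $Q_t(\cdot,\xi)$ is within $\delta$ of an $N$-step function with $\log(eN)\le C\delta^{-p}$.

(b) Let $J\ge2$ members of $\mathscr F_t^P$ be more than $\delta$ apart in $L_2(\nu)$. For each $\xi$ in the support of $\nu$, replace $Q_t(\cdot,\xi)$ by an $N$-step function that is within $\delta/4$ of it and bounded by $B$. The resulting $J$ functions of $\xi$ are more than $\delta/2$ apart. Any two of them therefore differ on a set of $\nu$-measure at least $\kappa=\delta^2/(16B^2)$.

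Draw $k=\lceil2\kappa^{-1}\log J\rceil$ independent points from $\nu$. They distinguish all pairs with probability at least $1-J^2e^{-\kappa k}/2>0$. By (4), $J\le2^r(3kN)^s$, that is,
$$\log J\le C\big(\log(eN)+\log(e/\delta)\big)+s\log(1+\log J).$$
Hence $\log J\le C\delta^{-p}$. A maximal separated set is a cover, so (5) follows. □

We use the chaining inequality in the following form (see Wainwright [23, Chapter 5]). If the functions in $\mathscr G$ are bounded by $\Delta$ and $\sup_\nu\log N(\delta,\mathscr G,L_2(\nu))\le\mathcal H(\delta)$, then
$$\mathbb E\sup_{g\in\mathscr G}|(P_{n,t}-P_t)g|\le C\inf_{0\le a\le\Delta}\Big\{a+n^{-1/2}\int_a^\Delta\sqrt{1+\mathcal H(\delta)}\,d\delta\Big\}.\tag{6}$$
Put $Z_{n,t}(x)=\sqrt n\,(P_{n,t}-P_t)Q_t(x,\cdot)$. A function $g$ on $X_t$ is called *$L_2$-continuous* if $g(x_k)\to g(x)$ whenever $Q_t(x_k,\cdot)\to Q_t(x,\cdot)$ in $L_2(P_t)$.

**Corollary 3.1.** (a) *If $\gamma^2s<1$, then $\mathbb E\|V_t^{P_n}-V_t\|\le Cn^{-1/2}$. Moreover, $(Z_{n,t})_{t\le T}\rightsquigarrow(G_t)_{t\le T}$ in $\prod_{t\le T}\ell^\infty(X_t)$ for every $T$. Here $(G_t)_{t\ge0}$ is a centered Gaussian family with*
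$$\operatorname{Cov}(G_t(x),G_{t'}(x'))=\operatorname{Cov}\big(Q_t(x,\xi_t^1),Q_{t'}(x',\xi_{t'}^1)\big).$$
*Each $G_t$ is tight, has Borel and $L_2$-continuous paths, and satisfies $\mathbb E\|G_t\|\le C$.*

(b) *If $\gamma^2s\ge1$, then $\mathbb E\|V_t^{P_n}-V_t\|\le Cn^{-\beta}$ for every $0<\beta<\log(1/\gamma)/\log s$.*

*Proof.* For (b), use (3), (5) and (6) with $p=1/\beta>2$ and $a=n^{-1/p}$.

For (a), we can take $p<2$ and $a=0$. This gives $\mathbb E\|Z_{n,t}\|\le C$, and (3) gives the first claim. The union of $\mathscr F_0^P,\dots,\mathscr F_T^P$, viewed as functions of $\xi^1$, is bounded and has a finite uniform entropy integral. It is therefore Donsker [22, Theorem 2.5.2].

The paths of $G_t$ are uniformly continuous for the $L_2(P_t)$ semimetric, under which $X_t$ is totally bounded [22, §§1.5 and 2.1]. The balls of this semimetric are Borel sets, so the paths are Borel. The bound on $\mathbb E\|G_t\|$ follows from the portmanteau theorem. □

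## 4. Delta method and limit theorem for the optimal values.

Throughout this section, $\gamma^2s<1$, and we fix $p<2$ for which (5) holds. For bounded Borel functions $g_t$ on $X_t$ and $T\in\mathbb N$, define two backward recursions:
$$U_{T+1}=V_{T+1},\qquad U_t(x)=g_t(x)+\int\inf_{u\in F(x,\xi)}\{c'u+\gamma U_{t+1}(y)\}\,dP_t(\xi),$$
$$Y_{T+1}=0,\qquad Y_t(x)=g_t(x)+\gamma\int\inf_{(y,z)\in S_t(x,\xi)}Y_{t+1}(y)\,dP_t(\xi).\tag{7}$$
Partial infima and integrals preserve lower semianalyticity [3, Propositions 7.47 and 7.48], so the integrals are defined. Put $\Phi_T(g)=U_0(x_0)$ and $D_T(g)=Y_0(x_0)$.

Both maps are 1-Lipschitz for the norm $\sum_{t\le T}\gamma^t\|g_t\|$, and $\Phi_T(0)=v(P)$. If $\sum_t\gamma^t\|g_t\|<\infty$, then $D(g)=\lim_TD_T(g)$ exists and
$$|D(g)-D_T(g)|\le\sum_{t>T}\gamma^t\|g_t\|.$$
Recursion (7) minimizes $\mathbb E\sum_t\gamma^tg_t(x_t)$ using only decisions that are optimal for (1).

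The Bellman operators need not be directionally differentiable uniformly in the state. The next proposition replaces uniformity by convergence along sequences on which $V_t$ converges.

**Proposition 4.1.** *If $g_0,\dots,g_T$ are also $L_2$-continuous, then $(\Phi_T(\tau g)-v(P))/\tau\to D_T(g)$ as $\tau\downarrow0$.*

*Proof.* Let $U_t^\tau$ belong to $\tau g$, and put $H_t^\tau=(U_t^\tau-V_t)/\tau$. These functions are bounded by $K=\sum_t\|g_t\|$. Restricting the infimum to $S_t(x,\xi)$ shows by induction that $H_t^\tau\le Y_t$. It therefore suffices to prove the following statement by backward induction:
$$\tau_k\downarrow0,\quad x_k\to x,\quad V_t(x_k)\to V_t(x)\quad\Longrightarrow\quad\liminf_kH_t^{\tau_k}(x_k)\ge Y_t(x).\tag{8}$$
It is trivial for $t=T+1$. Let $t\le T$.

By lower semicontinuity, the negative part of $Q_t(x_k,\cdot)-Q_t(x,\cdot)$ tends to zero pointwise and boundedly. The integral of the difference tends to zero by assumption. So the difference tends to zero in $L_1(P_t)$, and hence in $L_2(P_t)$. In particular, $g_t(x_k)\to g_t(x)$. Pass to a subsequence that attains the lower limit in (8) and along which $Q_t(x_k,\xi)\to Q_t(x,\xi)$ for almost every $\xi$.

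Fix such a $\xi$, and put
$$\Delta_k(\xi)=\tau_k^{-1}\Big(\inf_{u\in F(x_k,\xi)}\{c'u+\gamma U_{t+1}^{\tau_k}(y)\}-Q_t(x_k,\xi)\Big).$$
Choose $u_k=(y_k,z_k)$ that attains this infimum up to $\tau_k^2$. Then
$$\Delta_k(\xi)\ge\gamma H_{t+1}^{\tau_k}(y_k)-\tau_k,\qquad c'u_k+\gamma V_{t+1}(y_k)\le Q_t(x_k,\xi)+2K\tau_k+\tau_k^2.$$
Every subsequence of $(u_k)$ has a further subsequence converging to some $u=(y,z)\in F(x,\xi)$. The second inequality and the lower semicontinuity of $V_{t+1}$ force $u\in S_t(x,\xi)$ and $V_{t+1}(y_k)\to V_{t+1}(y)$ along it.

The induction hypothesis and the first inequality now give
$$\liminf_k\Delta_k(\xi)\ge\gamma\inf_{(y,z)\in S_t(x,\xi)}Y_{t+1}(y).$$
Since $H_t^{\tau_k}(x_k)=g_t(x_k)+P_t\Delta_k$ and $|\Delta_k|\le K$, Fatou's lemma yields (8). □

It remains to control the interaction between the sampling errors of different stages.

**Lemma 4.1.** *The remainder $R_{n,t}=(P_{n,t}-P_t)(Q_t^{P_n}-Q_t)$ satisfies $\sqrt n\,\mathbb E\|R_{n,t}\|\le Cn^{-(2-p)/8}$.*

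The proof is in the appendix.

**Theorem 4.1.** *Let the assumptions of §2 hold, and let $\gamma^2s<1$ or the horizon be finite. Then, for every $P$,*
$$\sqrt n\,\big(v(P_n)-v(P)\big)\rightsquigarrow D(G).$$

*Proof.* By Remark 2.1, we may assume $\gamma^2s<1$. Fix $T$. Proposition 4.1 and the Lipschitz property imply
$$\sqrt n\,\big(\Phi_T(g_n/\sqrt n)-v(P)\big)\to D_T(g)$$
whenever $g_n\to g$ and the components of $g$ are $L_2$-continuous. By Corollary 3.1 and the extended continuous mapping theorem [22, Theorem 1.11.1],
$$\sqrt n\,\big(\Phi_T(Z_n/\sqrt n)-v(P)\big)\rightsquigarrow D_T(G).\tag{9}$$
Next, write
$$V_t^{P_n}=P_tQ_t^{P_n}+Z_{n,t}/\sqrt n+R_{n,t}.$$
If $U_t$ belongs to $g=Z_n/\sqrt n$, this shows that $\|V_t^{P_n}-U_t\|\le\gamma\|V_{t+1}^{P_n}-U_{t+1}\|+\|R_{n,t}\|$ for $t\le T$. Therefore,
$$|v(P_n)-\Phi_T(Z_n/\sqrt n)|\le\sum_{t\le T}\gamma^t\|R_{n,t}\|+\gamma^{T+1}\|V_{T+1}^{P_n}-V_{T+1}\|.$$
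After multiplication by $\sqrt n$, the right-hand side has mean at most $Cn^{-(2-p)/8}+C\gamma^T$. Also, $\mathbb E|D(G)-D_T(G)|\le C\gamma^T$. Apply (9) to a bounded Lipschitz test function, let $n\to\infty$, and then let $T\to\infty$. □

**Corollary 4.1.** *In Theorem 4.1, suppose that the optimal next state is almost surely unique along an optimal trajectory $(x_t)$, and let $\mu_t$ be the law of $x_t$. Then the limit is normal with mean zero and variance*
$$\operatorname{Var}\Big(\sum_{t\ge0}\gamma^t\int Q_t(x,\xi_t^1)\,d\mu_t(x)\Big).$$

*Proof.* Integrating (7) against $\mu_t$ gives $D(g)=\sum_t\gamma^t\int g_t\,d\mu_t$. Thus $D(G)$ is the weak limit of $D(Z_n)$. The latter is a normalized sum of centered i.i.d. copies of the bounded variable in the display. □

**Remark 4.1.** The limit involves only exactly optimal decisions. In [7, Remark 4.1], the corresponding formula is obtained only in special cases, because the Gaussian process may be discontinuous in $x$. The $L_1$ argument in the proof of Proposition 4.1 shows that it always holds in the setting of [7]. Along a convergent minimizing sequence, the integrands converge in $L_2$, and so the Gaussian process converges too.

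## 5. Confidence intervals.

Theorem 4.1 supplies the hypothesis needed for subsampling (Politis and Romano [17]), provided the limit has no atoms at the relevant quantiles. The following interval needs no such proviso and uses a fixed number of SAA problems. Like the extended bootstrap of [7, §5.2], it compares statistics that have the same limit law. Rank arguments of this kind are well known; see Paul and Kuchibhotla [13].

Fix $K\ge2$, and let $n'\to\infty$ with $n'\le n/2$. Let $\hat v_0$ be the SAA value for a sample of size $n$. Let $\hat v_1,\dots,\hat v_K$ be the values for $K$ further independent samples of size $n'$. For $\eta\ge0$, put
$$w_k=\frac{\sqrt n\,\hat v_0-\sqrt{n'}\,\hat v_k}{\sqrt n-\sqrt{n'}},\qquad I_n=\Big[\min_{1\le k\le K}w_k-\frac\eta{\sqrt n},\ \max_{1\le k\le K}w_k+\frac\eta{\sqrt n}\Big].$$

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, for each fixed $P$ and $\eta>0$, the length of $I_n$ is $O_{\mathbb P}(n^{-1/2})$ and*
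$$\liminf_n\mathbb P(v(P)\in I_n)\ge1-\frac2{K+1}.$$
*If $D(G)$ has no atoms and $\eta=0$, the coverage converges to this bound.*

*Proof.* Put $E_0=\sqrt n(\hat v_0-v(P))$ and $E_k=\sqrt{n'}(\hat v_k-v(P))$. These variables converge jointly to i.i.d. copies of $D(G)$, and
$$(\sqrt n-\sqrt{n'})(w_k-v(P))=E_0-E_k.$$
This gives the length. If $I_n$ lies to the right of $v(P)$, then $E_0-E_k\ge\eta/4$ for all $k\ge1$. By the portmanteau theorem and exchangeability, the upper limit of the probability of this event is at most $1/(K+1)$. The other side is treated in the same way. Without atoms, the limiting rank of $E_0$ is uniform, which gives the last claim. □

## 6. Examples above the threshold.

**Theorem 6.1.** *Let $b\ge2$ be an integer with $\gamma^2b>1$, and let $\log(1/\gamma)/\log b<\beta<1/2$. Consider one of two settings:*

(A) *$s=b$, with time-dependent data and independent samples for the stages;*

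(B) *$s=b+2$, with stationary data and one sample for all stages.*

*In each setting, there are a format, a distribution $P$, an infinite set $\mathcal N\subset\mathbb N$, and finite sets $\mathscr P_n$ of distributions, all satisfying the assumptions of §2, with the following properties as $n\to\infty$ in $\mathcal N$.*

(i) *We have $v(P')\le v(P)-n^{-\beta}$ for all $P'\in\mathscr P_n$. The law of the sample under $P$ and the average of its laws under $P'\in\mathscr P_n$ have total variation distance tending to zero.*

(ii) *Under $P$, $\ \mathbb P\big(v(P_n)\le v(P)-n^{-\beta}\big)\to1$.*

*In setting* (B), *$\mathcal N$ contains all large $n$.*

### 6.1. Splitting and merging congruences.

Choose an integer $R\ge2$ such that $\gamma_R=\gamma(1-1/R)$ satisfies $\log(1/\gamma_R)/\log b<\beta$. Put
$$q=R!,\qquad M_0=1,\qquad M_h=qM_{h-1}^b.$$
For $h\ge1$, $M_h$ is even and $\log M_h\ge b^{h-1}\log2$. We write $\equiv$ for congruence modulo 1.

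We now define *claims* and *states* of level $h$. A claim has a real error $E$, and a state has real errors $e_1,\dots,e_b$.

*Setting* (A). A claim is a number $\theta$, with $E=M_h\theta$. A state is a point $y\in[0,1]^b$, with $e_i=M_hy_i$. A state of level $h-1$ *splits* a claim of level $h$ if
$$\theta\equiv\frac k{M_h}+\sum_{i=1}^bM_{h-1}^{1-i}\,y_i\qquad\text{for some }k\in\{0,\dots,q-1\}.$$
Given integers $\rho_1,\dots,\rho_b$, the *merged claim* of a state is $\theta=\sum_i\rho_iy_i$.

*Setting* (B). A claim is a pair $(\theta,\theta')$, with $E=\theta'-M_h\theta$. A state is a point $(y_0,\dots,y_b)\in[0,1]^{b+1}$, with $e_i=y_i-M_hy_{i-1}$. A state of level $h-1$ splits a claim of level $h$ if
$$y_0\equiv\theta,\qquad qy_b\equiv\theta'.$$
The merged claim is $(\sum_i\rho_iy_{i-1},\sum_i\rho_iy_i)$.

In both settings, the merged claim has the level of the state, and its error is $\sum_i\rho_ie_i$. Call a state *good* if all $e_i$ are integers, and *bad* if some $qe_i$ is not an integer.

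**Lemma 6.1.** (a) *A claim with $E\in\mathbb Z$ is split by some good state.*

(b) *Every state that splits a claim with $E\notin\mathbb Z$ is bad.*

(c) *If a state is bad and the $\rho_i$ are independent and uniform on $\{1,\dots,R\}$, then its merged claim has an integer error with probability at most $1/R$.*

*Proof.* Write $M=M_{h-1}$.

(a) In setting (A), $\theta\equiv m/M_h$ for an integer $0\le m<qM^b$. Write $m=k+q\sum_id_iM^{b-i}$ with $0\le k<q$ and $0\le d_i<M$, and take $y_i=d_i/M$. In setting (B), let $y_i$ be the fractional part of $M^i\theta$.

(b) Suppose all $qe_i$ are integers. In setting (A), $M_hM^{1-i}y_i=M^{b-i}qe_i\in\mathbb Z$, so $M_h\theta\in\mathbb Z$. In setting (B), $qy_i\equiv Mqy_{i-1}$ for all $i$, so $\theta'\equiv qy_b\equiv qM^by_0\equiv M_h\theta$.

(c) Let $qe_i\notin\mathbb Z$, and fix the other multipliers. If two values of $\rho_i$ gave an integer error, their difference times $e_i$ would be an integer. This difference divides $q$, which is a contradiction. □

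### 6.2. The programs.

A *block of depth $H\ge1$* consists of the following $H+2$ stages.

1. *Choice.* Any state may be chosen at no cost. Let $x\in[0,1]$ be its first coordinate.
2. *Query.* The data are $w\in\{0,\dots,M_H-1\}$ and $\sigma\in\{0,1\}$. The decision maker chooses $\eta\in[-\frac12,\frac12]$ and pays $2\gamma_R^H|\eta|$. The next state must split the claim of level $H$ given by
$$\theta=\frac{wx+\sigma/2-\eta}{M_H}\ \text{ in (A)},\qquad(\theta,\theta')=\Big(\frac{wx}{M_H},\ \eta-\frac\sigma2\Big)\ \text{ in (B)}.$$
The error of this claim is $\pm(wx+\sigma/2-\eta)$.
3. *Checks,* one for each $h=H-1,\dots,1$. The current state has level $h$. The data are independent multipliers $\rho_i$, uniform on $\{1,\dots,R\}$. At no cost, the next state must split the merged claim.
4. *Final test.* The current state has level $0$. The stage is free if this state is good.

At every stage, the decision maker may instead *abort* at cost 1. An abort or a passed final test leads to the zero state, which is good at every level.

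These stages fit the model of §2. Both sides of each congruence are bounded in terms of $b$ and $R$. Each stage is therefore a disjunction of a bounded number of linear systems in bounded variables, one of which, $\zeta\in[0,1]$, carries the cost. Binary selectors and big-$M$ constants put the disjunction into a format that depends only on $b$ and $R$. Aborting ensures complete recourse on $X_t=\mathbb X$.

Let $\langle a\rangle$ denote the distance from $a$ to $\mathbb Z$, and put $f_x(w,\sigma)=2\langle wx+\sigma/2\rangle\in[0,1]$.

**Lemma 6.2.** *Given $x$, $w$ and $\sigma$, the optimal cost of the block from the query on, discounted to the query, is $\gamma_R^Hf_x(w,\sigma)$. If the multipliers have any other law on $\{1,\dots,R\}^b$, it is at most this number.*

*Proof.* By Lemma 6.1(a), a good state has remaining cost zero, whatever the multipliers are. So the stated cost is achieved by taking the $\eta$ of least modulus with $\eta\equiv wx+\sigma/2$. Any other $\eta$ satisfying this congruence costs at least as much.

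A bad state of level $0$ costs at least 1. By Lemma 6.1(b), (c) and induction, a bad state of level $h$ costs at least
$$(1-1/R)\min\{1,\gamma\gamma_R^{h-1}\}=\gamma_R^h.$$
An $\eta$ violating the congruence leads to a bad state of level $H-1$. Choosing it, or aborting, therefore costs at least $\gamma_R^H\ge\gamma_R^Hf_x(w,\sigma)$. □

In setting (A), we place blocks one after another. Block $j$ starts at stage $\tau_j$ and has depth $H_j=j(\tau_j+1)$. Under $P$, each query $(w,\sigma)$ is uniform. The choice stage erases the past, so for any laws of the queries the optimal value is
$$\sum_j\gamma^{\tau_j+1}\gamma_R^{H_j}\min_x\mathbb E f_x(w_j,\sigma_j).\tag{10}$$

In setting (B), there is a single block of random depth. The data of every stage are $(H,w,\sigma,\rho)$. Under $P$, we have $\mathbb P(H=h)=1/(h(h+1))$, the pair $(w,\sigma)$ is uniform given $H$, and $\rho$ is uniform and independent of the rest.

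Two binary state variables record the mode: choice, query, check or stop. The program starts in the choice mode. One further continuous state variable serves as a clock, which the query sets to $2^{1-H}$. In the check mode, a check requires the clock to be at most $1/2$ and doubles it, while the final test requires the clock to equal 1. The final test and any abort lead to the stop mode, which is absorbing and free.

The constraints of a check in setting (B) do not involve its level. The program is therefore stationary, and it has $b+2$ continuous states. For any law of $(H,w,\sigma)$, its optimal value is
$$\gamma\min_x\mathbb E\big[\gamma_R^Hf_x(w,\sigma)\big].\tag{11}$$

### 6.3. Proof of Theorem 6.1.

We use the mixture method of Ingster and Suslina [10].

In setting (A), let $\mathcal N$ consist of the large numbers $n=\lfloor\log M_{H_j}\rfloor$, and put $h=H_j$. In setting (B), given $n$, let $h$ be least with $\log M_h\ge n$. In both cases,
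$$n\le\log M_h,\qquad h\le\frac{\log n}{\log b}+O(1).\tag{12}$$
For $x\in\{1,\dots,M_h/2-1\}/M_h$, obtain $P^x$ from $P$ by giving the query of depth $h$ the density
$$1+(-1)^\sigma\cos(2\pi wx)$$
with respect to the uniform law. Let $\mathscr P_n$ be the set of these distributions.

Under the uniform law, the functions $(-1)^\sigma\cos(2\pi wx)$ are centered and orthogonal, with second moment $1/2$. The $\chi^2$ divergence of the averaged sample law from the sample law under $P$ is therefore at most
$$\frac{(3/2)^n}{M_h/2-1}\le\frac{M_h^{1/2}}{M_h/2-1}\to0.$$
So the total variation distance tends to zero.

Next, put $a=\frac12-2\langle wx\rangle$. Then $f_x=\frac12-(-1)^\sigma a$ and $\cos(2\pi wx)=\sin(\pi a)$. Under the uniform law, $f_{x'}$ has mean $1/2$ for every $x'\in[0,1]$. Under the density belonging to $x$, the inequality $a\sin(\pi a)\ge\sin^2(\pi a)/\pi$ shows that $f_x$ has mean at most $\frac12-\frac1{2\pi}$.

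By (10) and (11), choosing $x$ in the relevant block costs at most $v(P)-\Delta_n$ under $P^x$, where
$$\Delta_n=\frac{\gamma^{\tau_j+1}\gamma_R^h}{2\pi}\ \text{ in (A)},\qquad\Delta_n=\frac{\gamma\,\gamma_R^h}{2\pi h(h+1)}\ \text{ in (B)}.$$
Since $\tau_j+1=h/j$, inequality (12) and the choice of $R$ give $\Delta_n\ge2n^{-\beta}$ for large $n$. This proves (i).

For (ii), make the same choice $x$ in the empirical program, and choose $0$ in the other blocks of setting (A). By the second part of Lemma 6.2, $v(P_n)$ is at most an average of $n$ i.i.d. variables with values in $[0,B]$. Under $P^x$, their mean is at most $v(P)-2n^{-\beta}$. Chebyshev's inequality gives
$$\mathbb P\big(v(P_n)>v(P)-n^{-\beta}\big)\le B^2n^{2\beta-1}\to0$$
under every $P^x$. By the total variation bound, this probability also tends to zero under $P$. □

**Corollary 6.1.** *In the setting of Theorem 6.1, the following hold as $n\to\infty$ in $\mathcal N$.*

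(a) *The sequence $\sqrt n(v(P_n)-v(P))$ tends to $-\infty$ in probability.*

(b) *Every estimator of the optimal value errs by at least $n^{-\beta}/2$ with probability at least $\frac12-o(1)$ under some member of $\{P\}\cup\mathscr P_n$.*

(c) *An interval with coverage at least $1-\alpha-o(1)$, uniformly on $\{P\}\cup\mathscr P_n$, has length at least $n^{-\beta}$ with probability at least $1-2\alpha-o(1)$ under $P$.*

*Proof.* Part (a) follows from (ii). A more accurate estimator than (b) allows would distinguish the two laws in (i). For (c), the interval meets $(-\infty,v(P)-n^{-\beta}]$ with probability at least $1-\alpha-o(1)$ under each $P'\in\mathscr P_n$, and hence under $P$. It also contains $v(P)$ with probability at least $1-\alpha-o(1)$. □

## 7. Conclusions.

Under the assumptions of §2, the limit theory for optimal values of two-stage mixed-integer programs extends to every finite horizon, without regularity of the distribution or uniqueness of solutions. Over an infinite horizon, a stage at distance $h$ has weight $\gamma^h$ but can multiply the entropy of the integrands by about $s^h$. Its contribution to the error is thus roughly $\gamma^h\min\{1,\sqrt{s^h/n}\}$. This explains both the threshold $\gamma^2s=1$ and the exponent $\log(1/\gamma)/\log s$ beyond it.

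The negative results concern the worst case. The examples use coefficients of unbounded precision, and their number of auxiliary variables depends on $\beta$. Two cases of the limit theorem are left open: the boundary $\gamma^2s=1$, and stationary programs with $\gamma^2(s-2)\le1\le\gamma^2s$.

## Appendix: Proofs.

*Proof of Lemma 4.1.* Divide the sample into $J=\lceil n^{(2-p)/4}\rceil$ groups with sizes $n_i\in[n/(2J),2n/J]$. Let $\hat P^i$ be the sequence of empirical measures of group $i$, and put
$$P^{(i)}=P_n+\frac{n_i}n(P-\hat P^i).$$
This is a sequence of probability measures that is independent of group $i$. Write $Q_t^{(i)},V_t^{(i)}$ for its value functions. The bound (5) holds for every distribution, and so it holds for $P^{(i)}$.

Condition on the other groups, and apply (3) at $P^{(i)}$ together with (6). This gives
$$\mathbb E\|V_t^{P_n}-V_t^{(i)}\|\le C\frac{n_i}n\,n_i^{-1/2}\le C(Jn)^{-1/2}.\tag{13}$$
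With Corollary 3.1(a), it follows that $\Delta_i=\|V_{t+1}^{(i)}-V_{t+1}\|$ satisfies $\mathbb E\Delta_i\le Cn^{-1/2}$. Now decompose
$$R_{n,t}=\sum_i\frac{n_i}n(\hat P_t^i-P_t)(Q_t^{P_n}-Q_t^{(i)})+\sum_i\frac{n_i}n(\hat P_t^i-P_t)(Q_t^{(i)}-Q_t).$$
Since $|Q_t^{P_n}-Q_t^{(i)}|\le\|V_{t+1}^{P_n}-V_{t+1}^{(i)}\|$, the first sum has expected norm at most $C(Jn)^{-1/2}$ by (13).

For the second sum, condition again on the groups other than $i$. The class $\{Q_t^{(i)}(x,\cdot)-Q_t(x,\cdot):x\in X_t\}$ is then fixed and bounded by $\Delta_i\le2B$. Its entropy is at most $C\delta^{-p}$ by (5). By (6) with $a=0$ and Jensen's inequality,
$$\mathbb E\|(\hat P_t^i-P_t)(Q_t^{(i)}-Q_t)\|\le Cn_i^{-1/2}\,\mathbb E\Delta_i^{1-p/2}\le C(J/n)^{1/2}n^{-(2-p)/4}.$$
For our choice of $J$, both bounds are at most $Cn^{-1/2-(2-p)/8}$. □
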